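\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kt}{\tilde{\mathbf{K}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\per}[1]{\langle #1\rangle}

\title{The Sample Complexity of Data-Independent Fourier Features:\\ Radial Kernels in Every Dimension}
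\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral approximation of an $n\times n$ kernel matrix with ridge $\lambda$ takes about $N=n/\lambda$ classical random Fourier features. With data-dependent leverage sampling it takes about $s_\lambda$, the statistical dimension. Avron et al.\ (ICML 2017) narrowed this gap with a data-independent distribution, at a cost exponential in the input dimension $d$, and called for better distributions. We determine how much of the gap can be closed, for every Gaussian scale mixture and every $d$. The optimal number of data-independent Fourier features is $s_\lambda(1+2D/d)^{d/2}$, where $D$ is an explicit exponent of the kernel's spectral tail. This holds up to a factor $N^{o(1)}$ whenever either of the two factors is $N^{o(1)}$.

For the Laplace and Mat\'ern kernels, changing only the distribution of the lengths of the frequencies brings the count down to $s_\lambda\operatorname{polylog}N$, for all datasets and with no dependence on $d$. For the Gaussian kernel there is a phase transition at $d\asymp\log N$. Below it $s_\lambda N^{o(1)}$ features suffice. Above it every data-independent choice of frequencies and nonnegative weights needs $N^{1-o(1)}$. The upper bounds come from a sharp inequality: every $L^r$ norm of the Gaussian ridge leverage function is at most $s_\lambda$ times that of the Gaussian density.
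\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) fits responses $\mathbf y\in\RR^n$ at points $x_1,\dots,x_n\in\RR^d$ by solving $(\K+\lambda\I)\alpha=\mathbf y$, where $\K_{ij}=k(x_i,x_j)$ and $\lambda>0$. Random Fourier features~\cite{RR07} make this cheaper by replacing $\K$ with a matrix of rank at most $m$,
\begin{equation}\label{eq:scheme}
\Kt=\sum_{l=1}^m w_l\,\z(\eta_l)\z(\eta_l)^*,\qquad \z(\eta)_j=e^{i\eta\cdot x_j}.
\end{equation}
The frequencies $\eta_l$ and weights $w_l$ are chosen without looking at the data. Each point can therefore be embedded on its own, and the regression takes $O(nmd+nm^2)$ time.

Avron, Kapralov, Musco, Musco, Velingker and Zandieh~\cite{AKM17} proposed to judge $\Kt$ by whether
\begin{equation}\label{eq:spectral}
(1-\Delta)(\K+\lambda\I)\preceq\Kt+\lambda\I\preceq(1+\Delta)(\K+\lambda\I),
\end{equation}
a condition that yields both risk bounds and preconditioners. Put $N=n/\lambda$ and $s_\lambda(\K)=\Tr(\K(\K+\lambda\I)^{-1})$. They showed that, up to a logarithm, the classical method needs $N$ features, while sampling from the \emph{ridge leverage function} needs only $s_\lambda(\K)$. The second number can be far smaller, but the leverage function depends on the data. For the Gaussian kernel on bounded data they gave a data-independent substitute whose cost is exponential in $d$. The question they left is how good a data-independent distribution can be, particularly in high dimension.

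We answer it for the radial kernels that are positive definite in all dimensions. Let $m^\star(s)$ be the least number of data-independent Fourier features that achieve~\eqref{eq:spectral} with $\Delta=1/2$, with probability at least $1/2$, on each dataset with $s_\lambda(\K)\le s$. To each kernel we attach a function $D(x)\le\ln x$ (Definition~\ref{def:D}). Throughout, $L=1+\ln N$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every radial kernel of the form~\eqref{eq:radial} and every $d\ge1$. Let $N\ge C$, let $s$ be an integer with $L^C\le s\le\min(n,N/8)$, and put
\begin{equation}\label{eq:Gamma}
\Gamma=\Big(1+\frac{2D(N/s)}{d}\Big)^{d/2}.
\end{equation}
Then
\[
L^{-C}e^{-5\sqrt{\ln\Gamma\,\ln L}}\ \le\ \frac{m^\star(s)}{s\,\Gamma}\ \le\ CL^2e^{4\sqrt{\ln\Gamma\,\ln s}}.
\]
In particular, $m^\star(s)=s\,\Gamma\,N^{o(1)}$ whenever $s=N^{o(1)}$ or $\Gamma=N^{o(1)}$.
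\end{thm}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|ccc}
Kernel & $D(x)$ & $d=o(\ln N)$ & $d\sim c\ln N$ & $d=\omega(\ln N)$\\\hline
Laplace, Mat\'ern-$\nu$ & $\le\nu$ & $0$ & $0$ & $0$\\
Cauchy & $\frac12\ln x$ & $0$ & $\frac c2\ln(1+\frac1c)$ & $\frac12$\\
Gaussian & $\ln x$ & $0$ & $\frac c2\ln(1+\frac2c)$ & $1$
\end{tabular}
\caption{The limit of $\ln m^\star(s)/\ln N$ when $L^C\le s\le N^{o(1)}$.}
\end{table}

The main components and consequences are as follows.
\begin{itemize}
\item For the Laplace and Mat\'ern kernels, an explicit distribution matches leverage sampling up to logarithms (Theorem~\ref{thm:matern}). The bound involves neither the dimension nor the radius of the data. Classical sampling can need $\Omega(N)$ features for the Laplace kernel even when $s_\lambda(\K)\le2$.
\item For every radial kernel, $s_\lambda(\K)N^{o(1)}$ features suffice as long as $d=o(\ln N)$, again at any radius (Theorem~\ref{thm:upper}).
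\item For the Gaussian kernel, an exponential dependence on $d$ cannot be avoided. Once $d=\omega(\ln N)$, the classical distribution is optimal up to $N^{o(1)}$ (Theorem~\ref{thm:lower}). The lower bound allows dependent frequencies and biased estimators, so it also covers quasi-Monte Carlo rules, orthogonal features and positive quadratures.
\item The ridge leverage function $\tau_\lambda$ of the Gaussian kernel and its spectral density $p$ satisfy $\|\tau_\lambda\|_{L^r}\le s_\lambda(\K)\|p\|_{L^r}$ for all $1\le r\le\infty$ (Theorem~\ref{thm:hyper}). The constant is sharp in every dimension.
\end{itemize}

\section{Preliminaries}

\subsection{Setup and Notation}

We write $|x|$ for the Euclidean norm, $\|\A\|$ for the operator norm, and $\gamma_t$ for the distribution $\mathcal N(0,t\I_d)$ and its density. We call $\Kt$ a \emph{$\Delta$-spectral approximation} if~\eqref{eq:spectral} holds. Datasets may contain repeated points. We assume $N\ge1$; this ratio is denoted $n_\lambda$ in~\cite{AKM17}. The function $s_\lambda(\A)=n-\lambda\Tr(\A+\lambda\I)^{-1}$ is increasing and concave on positive semidefinite matrices, and is at most the rank of $\A$.

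\subsection{Fourier Features for Radial Kernels}

\subsubsection{Classical Features}

In this paper a \emph{radial kernel} is a kernel
\begin{equation}\label{eq:radial}
k(x,y)=\E\,e^{-T|x-y|^2/2},
\end{equation}
where $T>0$ is a random variable. By Schoenberg's theorem~\cite{Sch38}, these are exactly the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension. We write $S(t)=\Pr(T\ge t)$. The main examples are:
\begin{itemize}
\item the Gaussian kernel, with $T=1$;
\item the Cauchy kernel $(1+|x-y|^2/2)^{-1}$, with $S(t)=e^{-t}$;
\item the Mat\'ern kernel of smoothness $\nu$, with $T=\nu/V$ and $V$ a gamma variable of shape $\nu$ and scale $1$. The case $\nu=1/2$ is the Laplace kernel $e^{-|x-y|}$.
\end{itemize}
The spectral density $p$ is the density of $\sqrt T g$, with $g\sim\gamma_1$ independent of $T$, and $\K=\E_{\eta\sim p}\,\z(\eta)\z(\eta)^*$. The classical method draws the $\eta_l$ independently from $p$ and sets $w_l=1/m$. We write $\G_t=\E_{\eta\sim\gamma_t}\z(\eta)\z(\eta)^*$ for the Gaussian kernel matrix at scale $t$, so that $\K=\E\,\G_T$.

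\subsubsection{Oblivious Schemes}

\begin{defn}\label{def:scheme}
An \emph{oblivious Fourier scheme} with $m$ features is a random list of weights $w_l\ge0$ and frequencies $\eta_l\in\RR^d$, $1\le l\le m$. Their joint law may depend on $k,d,n,\lambda$ and a bound $s$ on the statistical dimension, but not on the points. The scheme outputs~\eqref{eq:scheme}.
\end{defn}

The minimum in $m^\star(s)$ is over all such schemes. A real sine--cosine pair corresponds to the two frequencies $\pm\eta_l$.

\subsubsection{The Tail Exponent}

For $v>0$, the function $t\mapsto S(t)e^{-v/t}$ is upper semicontinuous and tends to $0$ as $t\to0$ and as $t\to\infty$. It therefore attains its maximum, and this maximum tends to $1$ as $v\to0$.

\begin{defn}\label{def:D}
Call $t$ \emph{optimal for $v$} if it maximizes $S(t)e^{-v/t}$. For $x>1$ let
\[
D(x)=\sup\big\{v/t:\ v>0,\ t\text{ is optimal for }v,\ S(t)e^{-v/t}\ge1/x\big\}.
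\]
\end{defn}

Thus $0<D(x)\le\ln x$, and $D$ does not depend on the bandwidth. To interpret it, consider the event that one coordinate of $\sqrt Tg$ exceeds $\sqrt{2v}$. This can happen because the scale reaches $t$, with probability $S(t)$, and the Gaussian coordinate then reaches $\sqrt{2v/t}$, with probability about $e^{-v/t}$. An oblivious sampler can favor large scales, but it does not know which direction matters. The exponent $D(x)$ measures the directional part of the cost, over events of probability about $1/x$ or more.

For the Gaussian kernel $t=1$ is always optimal, so $D(x)=\ln x$. For the Cauchy kernel the optimum is $t=\sqrt v$, with value $e^{-2\sqrt v}$, so $D(x)=\frac12\ln x$. For the Mat\'ern kernel, the identity $\int_0^{a/r}y^{\nu-1}e^{-y}dy=r^{-\nu}\int_0^ay^{\nu-1}e^{-y/r}dy$ gives
\begin{equation}\label{eq:materntail}
S(rt)\ge r^{-\nu}S(t)\qquad(t>0,\ r\ge1).
\end{equation}
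An optimal $t$ then satisfies $(v/t)(1-1/r)\le\nu\ln r$ for all $r>1$. Letting $r\to1$ gives $D(x)\le\nu$.

\subsection{Related Work}

Leverage distributions for random features were introduced by Bach~\cite{Bach17} and Avron et al.~\cite{AKM17}. Their statistical consequences were developed in~\cite{RuRo17,LTOS19}, where the practical samplers of~\cite{LTOS19} use the data. The oblivious distribution of~\cite{AKM17} needs $O\big((248R)^d\log^{d/2}N+(200\log N)^{2d}\big)$ features, times a logarithm, for the Gaussian kernel on data of $\ell_\infty$ radius $R$. The lower bound in that paper concerns only the classical distribution.

The closest later work is by Erd\'elyi, Musco and Musco~\cite{EMM20}. For $d=1$ they removed the dependence on the radius, using $\tilde O(s_\lambda^{5/2})$ oblivious Fourier features for the Gaussian kernel and $\operatorname{poly}(s_\lambda)$ for the Cauchy kernel. They expected an extension to cost exponentially in $d$. Both papers bound the leverage function pointwise. We work with its moments, which can be controlled in every dimension.

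Other oblivious embeddings leave the form~\eqref{eq:scheme}. Ahle et al.~\cite{AKK20} sketch the Taylor expansion of the Gaussian kernel and obtain $\tilde O(s_\lambda\operatorname{poly}(R))$ features for data of Euclidean radius $R$. Gegenbauer features~\cite{HZA22} also depend on the radius. Kapralov et al.~\cite{KNR20}, who study hashing-based features, note that the approach of~\cite{AKK20} does not extend to Laplace or Mat\'ern kernels.

Many refinements do have the form~\eqref{eq:scheme} and are subject to our lower bound. These include quasi-Monte Carlo features~\cite{ASYM16}, orthogonal features~\cite{Yu16}, and quadratures with nonnegative weights~\cite{DDR17}, for which Cloninger, Le Gia and Mhaskar~\cite{CLM26} prove spectral bounds using tensor grids. They also include Fastfood, for which Mahabadi, Silwal and Wagner~\cite{MSW26} prove nearly optimal entrywise bounds. Sampling classical features through~\eqref{eq:radial} is treated in~\cite{LWG24}.

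Our upper bound combines the dual formula for leverage in~\cite{AKM17}, which makes its reciprocal a regularized Christoffel function (compare~\cite{PBV18}), with Borell's reverse hypercontractivity~\cite{Bor82}. Averaging over translations is a known way to bound exponential sums; see Borwein and Erd\'elyi~\cite{BE06}. The resulting inequality resembles Lieb's bound for ambiguity functions~\cite{Lieb90}, and one special case follows from Vyb\'iral's Schur product inequality~\cite{Vyb20} (Remark~\ref{rem:sparse}). The lower bound uses integration by parts against a random partition function, in the manner of mean-field spin glass calculations.

\section{From Spectral Bounds to Statistical Guarantees}

The samplers in this paper are unbiased, so their spectral guarantees give risk bounds directly. Let $\mathbf y=\f+\text{noise}$, where the noise has independent centered entries of variance $\sigma^2$. Let $\mathcal R(\A)$ be the expectation over the noise of $n^{-1}|\A(\A+\lambda\I)^{-1}\mathbf y-\f|^2$. The bias--variance decomposition gives~\cite[\S3.1]{AKM17}
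\[
\mathcal R(\A)\le\widehat{\mathcal R}(\A):=\frac\lambda n\,\f^*(\A+\lambda\I)^{-1}\f+\frac{\sigma^2}n\,s_\lambda(\A).
\]
The following is a variant of~\cite[Lemma 2]{AKM17}.

\begin{prop}\label{prop:risk}
If $\E\Kt=\K$ and~\eqref{eq:spectral} holds with probability at least $1-\delta$, then
$\E\,\mathcal R(\Kt)\le(1-\Delta)^{-1}\widehat{\mathcal R}(\K)+\delta|\f|^2/n$.
\end{prop}
\begin{proof}
Concavity gives $\E s_\lambda(\Kt)\le s_\lambda(\K)$. Under~\eqref{eq:spectral}, $(\Kt+\lambda\I)^{-1}\preceq(1-\Delta)^{-1}(\K+\lambda\I)^{-1}$. Otherwise use $\lambda(\Kt+\lambda\I)^{-1}\preceq\I$.
\end{proof}

\section{Leverage Function Sampling without a Pointwise Bound}

Define
\[
\ell(\eta)=\z(\eta)^*(\K+\lambda\I)^{-1}\z(\eta).
\]
The ridge leverage function of~\cite{AKM17} is $\tau_\lambda=p\,\ell$. Since $0\preceq\K\preceq n\I$ and $|\z(\eta)|^2=n$,
\begin{equation}\label{eq:basic}
\frac n{n+\lambda}\le\ell(\eta)\le N,\qquad \E_{\eta\sim p}\,\ell(\eta)=s_\lambda(\K).
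\end{equation}
Lemma 8 of~\cite{AKM17} requires a multiple of the sampling density to dominate $\tau_\lambda$ everywhere. We allow an exceptional set, which may depend on the data. We use the following matrix Bernstein inequality.

\begin{fact}[{\cite[\S7.3]{Tro15}, as stated in~\cite[Lemma 7]{AKM17}}]\label{fact:bern}
Let $\Q$ be a random Hermitian matrix with $\|\Q\|\le M$ and $\E\Q^2\preceq\V$. Let $\bar\Q$ be the average of $m$ independent copies. For $\epsilon\ge\sqrt{\|\V\|/m}+2M/(3m)$,
\[
\Pr(\|\bar\Q-\E\Q\|\ge\epsilon)\le\frac{8\Tr\V}{\|\V\|}\exp\Big(-\frac{m\epsilon^2/2}{\|\V\|+2M\epsilon/3}\Big).
\]
\end{fact}

\begin{lem}\label{lem:sampling}
Let $0<\Delta\le1/2$, $0<\delta<1$ and $s\ge\max(1,s_\lambda(\K))$. Let $(W,\eta)$ be random with $W\ge0$ and $\E\,W\z(\eta)\z(\eta)^*=\K$. Suppose that $Y=W\ell(\eta)$ satisfies
\begin{equation}\label{eq:trunc}
\E\big[Y\one\{Y>M\}\big]\le\Delta\delta/8
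\end{equation}
for some $M>0$. Take $m\ge20\Delta^{-2}M\ln(32s/\delta)$ independent copies $(W_l,\eta_l)$ and set $w_l=W_l/m$. Then $\Kt$ is a $\Delta$-spectral approximation with probability at least $1-\delta$.
\end{lem}
\begin{proof}
Let $\B=(\K+\lambda\I)^{-1/2}$. We must show $\|\B(\Kt-\K)\B\|\le\Delta$. The rank-one matrix $W\B\z(\eta)\z(\eta)^*\B$ has norm $Y$ and mean $\B\K\B$. Split it as $\Q+\Q'$, where $\Q$ is its restriction to the event $Y\le M$.

By~\eqref{eq:trunc}, $\|\E\Q'\|\le\Delta/8$. By Markov's inequality, the sample average of $\Q'$ has norm at most $\Delta/4$ except with probability $\delta/2$.

For $\Q$, fix a unit vector $e$ and put $\V=M(\B\K\B+ee^*)$. Then $\E\Q^2\preceq\V$, $M\le\|\V\|\le2M$ and $\Tr\V\le2Ms$. The bound on $m$ permits $\epsilon=\Delta/2$ in Fact~\ref{fact:bern}, and the failure probability is at most $16s\exp(-m\Delta^2/(20M))\le\delta/2$. The three errors sum to less than $\Delta$.
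\end{proof}

\section{Lower Bound for All Oblivious Fourier Features}

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k$ be radial, $N\ge C$, and $s$ an integer with $L^C\le s\le\min(n,N/8)$. Suppose an oblivious Fourier scheme with $m$ features gives a $1/2$-spectral approximation with probability at least $1/2$ on every $n$-point dataset in $\RR^d$ that has at most $s$ distinct points. Then, with $\Gamma$ as in~\eqref{eq:Gamma},
\[
m\ge L^{-C}\,s\,\Gamma\,e^{-5\sqrt{\ln\Gamma\,\ln L}}.
\]
\end{thm}

Such datasets have $s_\lambda(\K)\le s$, so this is the lower bound in Theorem~\ref{thm:main}.

\paragraph{Proof outline (the full proof is in Appendix~\ref{app:lower}).}
Place the data on short arithmetic progressions in random directions. For a progression in direction $\xi$, spectral approximation determines the sum $Z(\xi)=\sum_lw_lH(\eta_l\cdot\xi)$ up to a constant factor, where $H(x)$ is a truncation of $x^{2q}$ and $q\approx D(N/s)$. The function $(\eta\cdot\xi)^{2q}$ is subharmonic on the sphere outside two caps of total measure about $(1+2q/d)^{-d/2}\approx1/\Gamma$. If $m\ll s\Gamma$, a typical $\xi$ lies in too few of these caps for them to affect $Z$. Then $Z$ is both of nearly constant size and strictly subharmonic on almost the whole sphere. Green's identity rules this out.

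\begin{rem}
For the Gaussian kernel with $d\ge\ln N$, the hard datasets fit in a ball of radius $O(L^5)$; see \S\ref{app:data}. On such data the sketch of~\cite{AKK20} uses $s$ features up to logarithmic factors. The obstruction is therefore specific to Fourier features.
\end{rem}

\section{Improved Sampling for Radial Kernels}

Our sampler makes two changes to the classical one. It draws the tail probability of the scale log-uniformly, and it may widen the Gaussian factor.

For $0<u<1$ let $t(u)=\max\{t>0:S(t)\ge u\}$. Then $S(t(u))\ge u$, and $t(u)$ has the law of $T$ when $u$ is uniform. Let $\omega(u)=\max(u,1/N)$, so that $\int_0^1du/\omega(u)=L$.

\begin{defn}[The sampler with parameter $\theta\in(0,1{]}$]\label{def:sampler}
Draw $U\in(0,1)$ with density $1/(L\omega(u))$, and independently $g\sim\gamma_{1/\theta}$. Output
\[
\eta=\sqrt{t(U)}\,g,\qquad W=L\,\omega(U)\,\frac{\gamma_1(g)}{\gamma_{1/\theta}(g)}.
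\]
The scheme takes $m$ independent copies with $w_l=W_l/m$.
\end{defn}

The weight is a likelihood ratio, so $\E\,W\z(\eta)\z(\eta)^*=\K$. A sample costs $O(d)$ operations and one quantile evaluation. For example, for the Laplace kernel with $\theta=1$, it is $\eta=g/(\sqrt2\operatorname{erf}^{-1}U)$ and $W=L\,\omega(U)$.

The analysis rests on the following estimate, which is proved in \S\ref{sec:leverage}.

\begin{thm}\label{thm:mixture}
For every radial kernel, every dataset, and all $t>0$ and $r\ge1$ with $S(rt)>0$,
\[
\|\ell\|_{L^r(\gamma_t)}\le\frac{s_\lambda(\K)}{S(rt)}.
\]
\end{thm}

For the rest of this section, $0<\Delta\le1/2$, $0<\delta<1$ and $s\ge\max(1,s_\lambda(\K))$.

\subsection{Laplace and Mat\'ern Kernels}

\begin{thm}\label{thm:matern}
Suppose that $S(rt)\ge S(t)/(Ar^\nu)$ for all $t>0$ and $r\ge1$, where $A\ge1$ and $\nu>0$. Put $r_0=2\ln(2^{\nu+3}ALs/(\Delta\delta))$. For every dataset in every dimension, the sampler with $\theta=1$ gives a $\Delta$-spectral approximation with probability at least $1-\delta$ once
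\[
m\ge55A\,\Delta^{-2}\,s\,L\,r_0^\nu\,\ln(32s/\delta).
\]
\end{thm}
\begin{proof}
Let $Y=L\omega(U)\ell(\eta)$ and condition on $U=u$. If $u\le1/N$, then $Y\le L$ by~\eqref{eq:basic}. Otherwise, with $t=t(u)$, Theorem~\ref{thm:mixture} bounds the conditional $L^r$ norm of $Y$ by
\[
\frac{Lus}{S(rt)}\le Ls\,\frac{S(t)}{S(rt)}\le ALs\,r^\nu.
\]
Hence $\|Y\|_r\le ALs\,r^\nu$ for all $r\ge1$. For $M=eALs\,r_0^\nu$, Markov's inequality gives $\Pr(Y>M)\le e^{-r_0}$. By Cauchy--Schwarz,
$\E[Y\one\{Y>M\}]\le2^\nu ALs\,e^{-r_0/2}=\Delta\delta/8$. Apply Lemma~\ref{lem:sampling}.
\end{proof}

By~\eqref{eq:materntail}, this applies to Mat\'ern kernels with $A=1$. For the Laplace kernel and constant $\Delta,\delta$ it gives $m=O(sL\ln^{3/2}(2sL))$. The distribution depends on $n$ and $\lambda$ only through $N$, and it does not depend on $s$. By Proposition~\ref{prop:risk}, these features achieve the risk bound $\widehat{\mathcal R}(\K)$ of exact KRR up to a factor $(1-\Delta)^{-1}$ and the additive term $\delta|\f|^2/n$.

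\begin{rem}
The change of distribution is necessary. For the Laplace kernel and large $N$, put $n/2$ points at each of two locations at distance $20/N$. Let $\alpha$ equal $\pm n^{-1/2}$ on the two groups, so that $\alpha^*\K\alpha\approx10\lambda$. Classical features give $\alpha^*\Kt\alpha\le100\lambda\sum_lX_l^2/(mN)$, where the $X_l$ are independent standard Cauchy variables. With probability $0.9$ this is $O(\lambda m/N)$. So $m=\Omega(N)$ is needed, although $s_\lambda(\K)\le2$.
\end{rem}

\subsection{All Radial Kernels}

\begin{thm}\label{thm:upper}
Let $s<N$, $D=D(N/s)$, $\Gamma=(1+2D/d)^{d/2}$ and $\Lambda=\ln(16Ls/(\Delta\delta))$. For every dataset with $s_\lambda(\K)\le s$, the sampler with $\theta=d/(d+2D)$ gives a $\Delta$-spectral approximation with probability at least $1-\delta$ once
\[
m\ge20\Delta^{-2}L\,s\,\Gamma\,e^{\sqrt{6\Lambda\ln\Gamma}}\,\ln(32s/\delta).
\]
\end{thm}
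\begin{proof}
Condition on $U=u$. Put $t=t(u)$ and $h(g)=\omega(u)\ell(\sqrt t\,g)$, so that $Y=Lh\gamma_1/\gamma_{1/\theta}$. Define
\[
M_1=s\,e^{D+2\sqrt{D\Lambda}},\qquad M_2=s\,(2\pi e)^{-d/2}e^{\sqrt{d\Lambda}}.
\]
We first show that each of the sets $\{h>M_1\}$ and $\{h\gamma_1>M_2\}$ has mass at most $se^{-\Lambda}$ under the measure $h\gamma_1\,dg$.

\emph{The first set.} By~\eqref{eq:basic} it is empty unless $\omega(u)N>M_1$, and in that case $\omega(u)=u$. Put $b=D+\sqrt{D\Lambda}$, and let $rt$ be a scale that is optimal for $v=bt$. Then
\[
S(rt)e^{-b/r}\ge S(t)e^{-b}\ge ue^{-b}\ge s/N.
\]
The definition of $D$ gives $b/r\le D$, that is, $r\ge1+\sqrt{\Lambda/D}$. The same display gives $u/S(rt)\le e^{b(r-1)/r}$. By Theorem~\ref{thm:mixture}, $\int h^r\gamma_1\le s^re^{b(r-1)}$. Therefore
\[
\int_{h>M_1}h\gamma_1\le M_1^{1-r}s^re^{b(r-1)}=s\,e^{-(r-1)\sqrt{D\Lambda}}\le se^{-\Lambda}.
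\]

\emph{The second set.} For $r\ge1$ we have $\gamma_1^r=(2\pi)^{-d(r-1)/2}r^{-d/2}\gamma_{1/r}$. Also $\|h\|_{L^r(\gamma_{1/r})}\le s$. Indeed, $h\le1$ if $u\le1/N$, and otherwise Theorem~\ref{thm:mixture} bounds this norm by $us/S(t)\le s$. Write $r=1+x$ and use $x-\ln(1+x)\le x^2/2$ to get
\[
\int_{h\gamma_1>M_2}h\gamma_1\le M_2^{-x}\int(h\gamma_1)^{1+x}\le s\exp\Big(-x\sqrt{d\Lambda}+\frac{dx^2}4\Big).
\]
The choice $x=2\sqrt{\Lambda/d}$ gives $se^{-\Lambda}$.

\emph{Outside both sets.} We have $\gamma_1^\theta=(2\pi)^{d(1-\theta)/2}\theta^{-d/2}\gamma_{1/\theta}$. Our choice of $\theta$ gives $\theta^{-d/2}=\Gamma$ and $\theta D=d(1-\theta)/2$. Hence
\[
h\gamma_1\le(M_1\gamma_1)^\theta M_2^{1-\theta}=s\,\Gamma\exp\Big(2\theta\sqrt{D\Lambda}+(1-\theta)\sqrt{d\Lambda}\Big)\gamma_{1/\theta}.
\]
The exponent equals $\big(2\sqrt\theta+\sqrt{2(1-\theta)}\big)\sqrt{\theta D\Lambda}$, which is at most $\sqrt{6\theta D\Lambda}$. Moreover $\theta D=\frac d2(1-\theta)\le\frac d2\ln\frac1\theta=\ln\Gamma$.

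So $Y\le M:=Ls\Gamma e^{\sqrt{6\Lambda\ln\Gamma}}$ outside the two sets. For every $u$ it follows that
\[
\E[Y\one\{Y>M\}\mid U=u]\le2Lse^{-\Lambda}=\Delta\delta/8,
\]
and Lemma~\ref{lem:sampling} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound take $\Delta=\delta=1/2$ in Theorem~\ref{thm:upper}. Then $\Lambda=\ln(64Ls)\le2\ln s$ and $\ln(64s)\le2L$. The last assertion follows because $s\Gamma\le se^{D(N/s)}\le N$.
\end{proof}

\begin{rem}
One may replace $W$ by $\E[W\mid\eta]$, which is the usual importance weight: $p(\eta)$ divided by the sampling density. Since $y\one\{y>2M\}\le2(y-M)_+$, Jensen's inequality shows that~\eqref{eq:trunc} persists with $M$ and $\delta$ doubled. Both theorems therefore hold, with other constants, for modified random Fourier features exactly as defined in~\cite{AKM17}.
\end{rem}

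\section{Bounding the Moments of the Ridge Leverage Function}\label{sec:leverage}

\subsection{The Dual Characterization under Convolution}

For positive definite $\A$ and $\z\ne0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:dual}
\frac1{\z^*\A^{-1}\z}=\min\{\alpha^*\A\alpha:\ \z^*\alpha=1\}.
\end{equation}
This is the dual characterization in~\cite[Lemma 15]{AKM17}. The right side is increasing and concave in $\A$. Consequently $\z^*\A^{-1}\z$ is decreasing and convex in $\A$.

Let $\ell_t(\eta)=\z(\eta)^*(\G_t+\lambda\I)^{-1}\z(\eta)$. The next lemma says that $1/\ell_t$ is a supersolution of the heat equation.

\begin{lem}\label{lem:heat}
For $a,b>0$ and $\eta\in\RR^d$,
\[
\frac1{\ell_{a+b}(\eta)}\ge\E_{y\sim\gamma_b}\frac1{\ell_a(\eta-y)},\qquad s_\lambda(\G_{a+b})\ge s_\lambda(\G_a).
\]
\end{lem}
\begin{proof}
The matrix $\V_y=\operatorname{diag}(\z(y))$ is unitary and $\z(\eta+y)=\V_y\z(\eta)$. Since $\gamma_{a+b}=\gamma_a*\gamma_b$,
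\[
\G_{a+b}+\lambda\I=\E_{y\sim\gamma_b}\V_y(\G_a+\lambda\I)\V_y^*.
\]
Also $\z(\eta)^*\big(\V_y(\G_a+\lambda\I)\V_y^*\big)^{-1}\z(\eta)=\ell_a(\eta-y)$. The first claim now follows from the concavity of~\eqref{eq:dual}. The second follows from the concavity and unitary invariance of $s_\lambda$.
\end{proof}

\subsection{The Gaussian Kernel}

Positive moments of $\ell_t$ are negative moments of $1/\ell_t$, and Gaussian smoothing improves negative moments. For $F>0$ and $q\ne0$, write $\|F\|_q=(\E_{\gamma_1}F^q)^{1/q}$. Let $P_\rho F(x)=\E_{g\sim\gamma_1}F(\rho x+\sqrt{1-\rho^2}\,g)$.

\begin{fact}[Reverse hypercontractivity, Borell~\cite{Bor82}]\label{fact:borell}
Let $F$ be a measurable function on $\RR^d$ that lies between two positive constants. If $q<q'<0$ and $0\le\rho\le\sqrt{(1-q')/(1-q)}$, then $\|P_\rho F\|_q\ge\|F\|_{q'}$.
\end{fact}

\begin{thm}\label{thm:hyper}
For every dataset, every $\lambda,t>0$ and every $r\ge1$,
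\begin{equation}\label{eq:hyper}
\|\ell_{rt}\|_{L^r(\gamma_t)}\le s_\lambda(\G_{rt}).
\end{equation}
Equivalently, for a Gaussian kernel of any bandwidth and all $1\le r\le\infty$,
\begin{equation}\label{eq:lebesgue}
\|\tau_\lambda\|_{L^r(\RR^d)}\le s_\lambda(\K)\,\|p\|_{L^r(\RR^d)}.
\end{equation}
Equality holds when $n=1$.
\end{thm}
\begin{proof}
For $r=1$ this is~\eqref{eq:basic}. For $r>1$ put
\[
a=\frac{(r+1)t}2,\qquad b=\frac{(r-1)t}2,\qquad \rho^2=\frac ta=\frac2{r+1},\qquad F(x)=\frac1{\ell_a(\sqrt a\,x)}.
\]
Then $a+b=rt$ and $b/a=1-\rho^2$, so Lemma~\ref{lem:heat} reads $1/\ell_{rt}(\sqrt t\,x)\ge P_\rho F(x)$. By~\eqref{eq:basic}, Fact~\ref{fact:borell} applies with $q=-r$ and $q'=-1$. It gives
\[
\|\ell_{rt}\|_{L^r(\gamma_t)}\le\frac1{\|P_\rho F\|_{-r}}\le\frac1{\|F\|_{-1}}=\E_{\gamma_a}\ell_a=s_\lambda(\G_a)\le s_\lambda(\G_{rt}).
\]
This proves~\eqref{eq:hyper}. If $p=\gamma_{rt}$, then $p^r/\int p^r=\gamma_t$, which gives~\eqref{eq:lebesgue} for finite $r$. The case $r=\infty$ is the limit. When $n=1$, $\tau_\lambda=s_\lambda(\K)\,p$.
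\end{proof}

The endpoint $r=\infty$ gives a sharper sampling bound than Theorem~\ref{thm:upper} when $d$ is fixed.

\begin{cor}
Let $k$ be the Gaussian kernel, $s\ge\max(1,s_\lambda(\K))$ and $\theta=d/(d+2\ln N)$. Importance sampling from $\gamma_{1/\theta}$ gives a $\Delta$-spectral approximation with probability at least $1-\delta$ once
\[
m\ge20\Delta^{-2}s\,\big(e+2e\ln(N)/d\big)^{d/2}\ln(32s/\delta).
\]
\end{cor}
\begin{proof}
We have $\tau_\lambda\le s(2\pi)^{-d/2}$ by~\eqref{eq:lebesgue}, and $\tau_\lambda\le N\gamma_1$ by~\eqref{eq:basic}. Their weighted geometric mean gives $\tau_\lambda\le s^{1-\theta}N^\theta\theta^{-d/2}\gamma_{1/\theta}\le s(e/\theta)^{d/2}\gamma_{1/\theta}$. Apply Lemma~\ref{lem:sampling}.
\end{proof}

\begin{rem}\label{rem:sparse}
Combining~\eqref{eq:dual} with Theorem~\ref{thm:hyper} and letting $\lambda\to0$ shows that every sum $f(\eta)=\sum_{j=1}^na_je^{i\eta\cdot x_j}$ on $\RR^d$ satisfies
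\[
\|f\|_{L^{2r}(\gamma_{1/r})}\le\sqrt n\,\|f\|_{L^2(\gamma_1)},\qquad |f(\eta)|^2e^{-|\eta|^2/2}\le n\,\|f\|^2_{L^2(\gamma_1)}.
\]
For $d=1$, the second inequality is contained up to a constant in~\cite[Theorem 1]{EMM20}. At $\eta=0$ it follows from~\cite{Vyb20}.
\end{rem}

\subsection{Scale Mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Let $\varsigma=S(rt)$ and $\lambda'=\lambda/\varsigma$. Let $\E'$ denote expectation over $T$ conditioned on $T\ge rt$, and let $\ell'_y$ be $\ell_y$ with ridge $\lambda'$. Since $\K\succeq\varsigma\,\E'\G_T$,
\[
\K+\lambda\I\succeq\varsigma\,\E'(\G_T+\lambda'\I).
\]
Monotonicity and convexity of $\z^*\A^{-1}\z$ give $\ell\le\varsigma^{-1}\E'\ell'_T$ pointwise. For $y\ge rt$, apply~\eqref{eq:hyper} with exponent $y/t\ge r$ to get
\[
\|\ell'_y\|_{L^r(\gamma_t)}\le\|\ell'_y\|_{L^{y/t}(\gamma_t)}\le s_{\lambda'}(\G_y).
\]
By Minkowski's inequality and the concavity and monotonicity of the statistical dimension,
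\[
\varsigma\,\|\ell\|_{L^r(\gamma_t)}\le\E's_{\lambda'}(\G_T)\le s_{\lambda'}(\E'\G_T)=s_\lambda(\varsigma\,\E'\G_T)\le s_\lambda(\K).\qedhere
\]
\end{proof}

\section{Conclusions}

The cost of choosing Fourier frequencies without the data is governed by $(1+2D/d)^{d/2}$. It is small when the dimension is low or the spectral tail is heavy. For the Laplace and Mat\'ern kernels, looking at the data saves only logarithmic factors over the leverage sampling bound. For the Gaussian kernel in high dimension, it can save almost the entire factor $N/s_\lambda$.

Two questions remain. When $s$ and $\Gamma$ are both polynomial in $N$, our bounds differ by a polynomial factor, and we do not know the exact exponent. Also, the lower bound concerns the two-sided guarantee~\eqref{eq:spectral} for schemes as in Definition~\ref{def:scheme}. It does not exclude small risk from fewer features by an argument that avoids spectral approximation.

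\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We take $C$ large, so $L$ exceeds any absolute constant that we need. Write $D=D(N/s)$.

\subsection{Reductions and Parameters}

First, $m\ge s$. To see this, take $s$ distinct points, each repeated at least $\lfloor n/s\rfloor\ge n/(2s)\ge4\lambda$ times. Place them so far apart that the kernel between distinct points is at most $1/N$. These entries form a matrix of norm at most $n/N=\lambda$, so $\K$ has $s$ eigenvalues of size at least $3\lambda$. A $1/2$-spectral approximation satisfies $\Kt\succeq(\K-\lambda\I)/2$ and thus has rank at least $s$.

If $d\le2$ then $\Gamma\le1+D\le L$. If $D\le101\ln L$ then $\Gamma\le e^D\le L^{101}$. In both cases $m\ge s$ proves the theorem. We may also assume $m\le N$, because $s\Gamma\le N$. So from now on
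\[
d\ge3,\qquad D>101\ln L,\qquad m\le N.
\]
Choose a pair $(v,t)$ as in Definition~\ref{def:D} with $v/t\ge D-1$. Rescaling the kernel, the data and the frequencies, we may take $t=1$. Then $100\ln L\le v\le D\le L-1$, and $\epsilon:=S(1)e^{-v}$ satisfies
\begin{equation}\label{eq:opt}
\epsilon\ge s/N,\qquad S(y)\le\epsilon\,e^{v/y}\quad\text{for all }y>0.
\end{equation}
Set
\[
u=\sqrt{2v},\qquad q=\big\lfloor v-4\sqrt{v\ln L}\big\rfloor,\qquad\Omega=4Lu.
\]
Note that $2\le q\le L$. Let $\per x$ be the distance from $x\in\RR$ to $\Omega\mathbb Z$. Thus $\per x\le|x|$, with equality when $|x|\le\Omega/2$.

\subsection{Test Functions}

Define
\[
H_1(x)=\min\{1,(|x|/u)^{2q}\},\qquad H_2(x)=\min\{1,e^{L^2(|x|/u-1)}\}.
\]
Let $X=\sqrt Tg$, where $g$ is a standard scalar Gaussian, and put $\mu=\E H_1(X)$.

\begin{lem}\label{lem:moments}
We have $\epsilon+\E H_2(X)\lesssim L^{-7}\mu$ and $\E H_1(\per X)\asymp\mu$.
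\end{lem}
\begin{proof}
Restrict the expectation defining $\mu$ to the event $\{T\ge1,\ |g|\ge\sqrt{2q}\}$. This gives
\[
\mu\gtrsim\epsilon\,q^{-1/2}e^{v-q}(q/v)^q\ge\epsilon\,q^{-1/2}e^{(v-q)^2/(2v)}\ge L^{15/2}\epsilon,
\]
where we used $1-y+y\ln y\ge(1-y)^2/2$ for $y=q/v\in(0,1]$. Next, $H_2(x)\le e^{-L}$ when $|x|\le(1-1/L)u$, and $\Pr(g^2>2L)\le e^{-L}\le\epsilon$. By~\eqref{eq:opt},
\[
\E H_2(X)\le\epsilon+\E\,S\Big(\frac{2v(1-1/L)^2}{g^2}\Big)\le2\epsilon+\epsilon\,\E\Big[e^{g^2/(2(1-1/L)^2)}\one\{g^2\le2L\}\Big]\lesssim\sqrt L\,\epsilon.
\]
The last step holds because the exponent exceeds $g^2/2$ by $O(1)$ when $g^2\le2L$. Finally, $\mu\ge\E H_1(\per X)\ge\mu-\Pr(|X|\ge u)\ge\mu-\E H_2(X)$.
\end{proof}

\begin{lem}\label{lem:trig}
There are $n_0\lesssim L^6$ and functions $f_1,f_2$ of the form $\sum_{j=0}^{n_0-1}c_je^{2\pi ijx/\Omega}$, with $\sum_j|c_j|^2\lesssim1$, such that $|f_1(x)|^2\asymp H_1(\per x)$ and $|f_2(x)|^2\asymp H_2(\per x)$ for all $x\in\RR$.
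\end{lem}
\begin{proof}
Suppose $F>0$ is $2\pi$-periodic and $\ln F$ is $A$-Lipschitz, with $A\ge1$. Let $b=\lceil A^2\rceil$, and let $\psi$ be the probability density on $[-\pi,\pi]$ proportional to $\cos^{2b}(\varphi/2)$. Then $\psi(\varphi)\lesssim\sqrt b\,e^{-b\varphi^2/4}$, so $\int\psi\,e^{A|\varphi|}\lesssim1$. By Jensen's inequality, $\int\psi\,e^{-A|\varphi|}\gtrsim1$. Hence $F*\psi\asymp F$, and $F*\psi$ is a trigonometric polynomial of degree at most $b$.

Use the variable $\varphi=2\pi x/\Omega$, in which $x=u$ corresponds to $\varphi_0=\pi/(2L)$. For $F=H_2(\per x)$ we may take $A\lesssim L^3$. For $F=H_1(\per x)/\sin^{2q}(\varphi/2)$, extended continuously at $0$, the logarithmic derivative is $2q/\varphi-q\cot(\varphi/2)$ on $(0,\varphi_0)$ and $-q\cot(\varphi/2)$ on $(\varphi_0,\pi)$. So we may take $A\lesssim L^2$, and then multiply $F*\psi$ by $\sin^{2q}(\varphi/2)$.

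In both cases we obtain a nonnegative trigonometric polynomial of degree $O(L^6)$. By the Fej\'er--Riesz theorem it equals $|f|^2$ for an $f$ of the stated form. By Parseval's identity, $\sum_j|c_j|^2\le\sup|f|^2\lesssim1$.
\end{proof}

\subsection{Construction of the Dataset}\label{app:data}

Let $J=\lceil L^3\rceil$ and $R=\lfloor s/(Jn_0)\rfloor\gtrsim s/L^9$. Draw independent uniform unit vectors $\xi_1,\dots,\xi_J\in\RR^d$. For $a\le J$ and $b\le R$, form the block
\[
\{y_{ab}+(2\pi j/\Omega)\,\xi_a:\ 0\le j<n_0\}.
\]
The anchors $y_{ab}$ are fixed, and far enough apart that kernel values between different blocks are always at most $1/N$. The part of $\K$ between different blocks then has norm at most $\lambda$. There are at most $s$ distinct points. Repeat each at least $\lfloor n/s\rfloor$ times, to obtain $n$ points in all.

For the Gaussian kernel, a separation $O(L^5)$ between anchors suffices. A ball of three times that radius contains $3^d$ points with this separation, which is enough when $d\ge\ln N$.

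By Fubini's theorem, some realization $(w_l,\eta_l)_{l\le m}$ of the scheme succeeds with probability at least $1/2$ over $\xi_1,\dots,\xi_J$. Fix it. From here on, probabilities refer to a uniform unit vector $\xi$, and $X_l=\eta_l\cdot\xi$.

\begin{lem}\label{lem:good}
There is a set $\mathcal G$ of unit vectors with $\Pr(\mathcal G)\ge1-1/J$ on which
\begin{align}
\textstyle\sum_lw_lH_1(\per{X_l})&\asymp\mu,\label{eq:G1}\\
\textstyle\sum_lw_l\one\{\per{X_l}\ge u\}&\lesssim L^{-7}\mu,\label{eq:G2}\\
\textstyle\max_lw_lH_1(\per{X_l})&\lesssim\mu/R.\label{eq:G3}
\end{align}
\end{lem}
\begin{proof}
Suppose the scheme succeeds, and let $\xi=\xi_a$. Take $f\in\{f_1,f_2\}$, with coefficients $c_j$. Define $\alpha_b\in\CC^n$ by spreading $\bar c_j$ evenly over the copies of the $j$th point of block $(a,b)$. Then
\[
\alpha_b^*\z(\eta)=e^{i\eta\cdot y_{ab}}f(\eta\cdot\xi),\qquad\lambda|\alpha_b|^2\lesssim s/N\le\epsilon.
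\]
Hence $\alpha_b^*\Kt\alpha_b=\sum_lw_l|f(X_l)|^2$, and $\alpha_b^*\K\alpha_b=\E|f(X)|^2$ by rotation invariance. Insert these in~\eqref{eq:spectral} and use Lemmas~\ref{lem:moments} and~\ref{lem:trig}. The choice $f=f_1$ gives~\eqref{eq:G1}, and $f=f_2$ gives~\eqref{eq:G2}.

Now take $f=f_1$, fix $l$, and let $\alpha=\sum_{b\le R}e^{i\eta_l\cdot y_{ab}}\alpha_b$. Then $\alpha^*\z(\eta_l)=Rf_1(X_l)$. Since all weights are nonnegative,
\[
w_lR^2|f_1(X_l)|^2\le\alpha^*\Kt\alpha\le\tfrac32\big(R\,\E|f_1(X)|^2+2\lambda|\alpha|^2\big)\lesssim R\mu.
\]
This is~\eqref{eq:G3}.

Let $\mathcal G$ be the set of all unit vectors that satisfy the three conditions with the constants just obtained. Success implies that every $\xi_a$ lies in $\mathcal G$. So $\Pr(\mathcal G)^J\ge1/2$, and $\Pr(\mathcal G)\ge1-1/J$.
\end{proof}

\subsection{Bounding the Weights}

We need two facts about the uniform distribution on the sphere. Put $a_l=\min\{u,|\eta_l|/(2\sqrt d)\}$.

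\begin{lem}\label{lem:sphere}
For each $l$ and $\kappa\ge0$, $\Pr(X_l^2>\kappa|\eta_l|^2)\le(1-\kappa)_+^{(d-1)/2}$. Also $\Pr(\per{X_l}\ge a_l)\ge1/4$.
\end{lem}
\begin{proof}
Assume $\eta_l\ne0$, the other case being trivial. The variable $1-X_l^2/|\eta_l|^2$ has density proportional to $y^{c-1}(1-y)^{-1/2}$ on $(0,1)$, where $c=(d-1)/2$. For $0\le x\le1$, substitution gives $\int_0^xy^{c-1}(1-y)^{-1/2}dy\le x^c\int_0^1y^{c-1}(1-y)^{-1/2}dy$. This proves the first claim.

For $d\ge3$, the density of $X_l/|\eta_l|$ is even, nonincreasing on $[0,\infty)$, and at most $\sqrt{d/(2\pi)}$. Therefore $\Pr(|X_l|\ge a_l)\ge1/2$. For $j\ge1$, the variable $|X_l|$ is no more likely to lie in $(j\Omega-a_l,j\Omega+a_l)$ than in the longer preceding interval $[(j-1)\Omega+a_l,j\Omega-a_l]$. So $\Pr(\per{X_l}\ge a_l)\ge\frac12\Pr(|X_l|\ge a_l)$.
\end{proof}

Call $l$ \emph{short} if $|\eta_l|\le2\sqrt d\,u$, and \emph{long} otherwise.

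\begin{lem}\label{lem:weights}
We have $\sum_{l\text{ long}}w_l\lesssim L^{-7}\mu$ and $\sum_lw_lH_1(a_l)\lesssim\mu$.
\end{lem}
\begin{proof}
For any numbers $b_l\ge0$, the sum $\sum_lb_l\one\{\per{X_l}\ge a_l\}$ is at most $\sum_lb_l$ and has mean at least $\frac14\sum_lb_l$. It is therefore at least $\frac18\sum_lb_l$ with probability at least $1/8$, and in particular at some point of $\mathcal G$. For the first claim take $b_l=w_l\one\{l\text{ long}\}$ and use~\eqref{eq:G2}. For the second take $b_l=w_lH_1(a_l)$ and use~\eqref{eq:G1}.
\end{proof}

\subsection{Integration by Parts}

Fix a smooth nondecreasing function $\phi$ on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put $H(x)=\phi((x/u)^{2q})$. Then $H\asymp H_1$, and $H$ is constant for $|x|\ge2u$. For $|x|\ge u$ we have $H\asymp1$, $u|H'|\lesssim q$ and $u^2|H''|\lesssim q^2$. Define
\[
Z(\xi)=\sum_{l\text{ short}}w_lH(X_l),\qquad\kappa=\frac{2q-2}{d+2q-2},\qquad\beta=(1-\kappa)^{(d-1)/2}.
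\]
Let $\nabla$ and $\nabla^2$ be the gradient and Laplacian on the unit sphere. Call a short index $l$ \emph{regular at $\xi$} if $|X_l|\le u$ and $X_l^2\le\kappa|\eta_l|^2$.

\begin{lem}\label{lem:derivs}
At every unit vector $\xi$:
\begin{enumerate}
\item[(a)] $\nabla^2H(X_l)\ge d\,H(X_l)$ for every regular $l$;
\item[(b)] $\nabla^2H(X_l)\ge-O(dq^2)\,H(X_l)$ for every short $l$;
\item[(c)] $|\nabla Z|\lesssim q\sqrt d\,(Z+\mu)$.
\end{enumerate}
\end{lem}
\begin{proof}
The spherical Laplacian of a function of $X_l=\eta_l\cdot\xi$ is
\[
\nabla^2H(X_l)=(|\eta_l|^2-X_l^2)H''(X_l)-(d-1)X_lH'(X_l).
\]
For $|x|\le u$ we have $xH'=2qH$ and $x^2H''=2q(2q-1)H$. If $l$ is regular, then $|\eta_l|^2-X_l^2\ge X_l^2d/(2q-2)$, so
\[
\nabla^2H(X_l)\ge2q\Big(\frac{d(2q-1)}{2q-2}-(d-1)\Big)H(X_l)\ge d\,H(X_l).
\]
This is (a). For (b), if $|X_l|\le u$ then the first term of the Laplacian is nonnegative and the second is at least $-2qd\,H(X_l)$. If $|X_l|>u$, use $|\eta_l|^2\le4du^2$ and the derivative bounds on $H$.

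For (c), a short $l$ has $|\nabla H(X_l)|\le2\sqrt d\,a_l|H'(X_l)|$. If $|X_l|\le u$, then
\[
a_l|H'(X_l)|=2q\,a_l|X_l|^{2q-1}/u^{2q}\le2q\big(H(X_l)+H_1(a_l)\big).
\]
If $|X_l|>u$, then $a_l|H'(X_l)|\le u|H'(X_l)|\lesssim qH(X_l)$. Sum over $l$ and use Lemma~\ref{lem:weights}.
\end{proof}

\begin{lem}\label{lem:count}
We have $m\beta>R/(JL^3)$.
\end{lem}
\begin{proof}
Suppose not. Let $\mathcal G'$ be the set of $\xi\in\mathcal G$ such that
\begin{enumerate}
\item[(i)] every short $l$ has $|X_l|\le\Omega/2$, and
\item[(ii)] at most $R/L^3$ indices have $X_l^2>\kappa|\eta_l|^2$.
\end{enumerate}
A short $l$ that violates (i) has $X_l^2>(L^2/d)|\eta_l|^2$. By Lemma~\ref{lem:sphere}, (i) fails with probability at most $me^{-L^2/3}\le1/J$. By the same lemma and Markov's inequality, (ii) fails with probability at most $m\beta L^3/R\le1/J$. So $\Pr(\mathcal G')\ge1-3/J$.

Let $\xi\in\mathcal G'$. By (i), $\per{X_l}=|X_l|$ for all short $l$. Then~\eqref{eq:G1} and Lemma~\ref{lem:weights} give $Z\asymp\mu$. The short indices with $|X_l|>u$ contribute $O(L^{-7}\mu)$ to $Z$, by~\eqref{eq:G2}. Those with $X_l^2>\kappa|\eta_l|^2$ contribute $O(L^{-3}\mu)$, by (ii) and~\eqref{eq:G3}. All other short indices are regular. Since $q\le L$, parts (a) and (b) of Lemma~\ref{lem:derivs} give
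\[
\nabla^2Z\ge dZ-O(dq^2L^{-3}\mu)\ge c_0\,d\mu\qquad\text{on }\mathcal G',
\]
for an absolute constant $c_0>0$.

Choose an absolute constant $C_0$ with $Z\le C_0\mu$ on $\mathcal G'$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,C_0\mu]$ and to $0$ on $[2C_0\mu,\infty)$, with $|\chi'|\lesssim1/\mu$. Green's identity on the sphere gives
\[
\E\big[\chi(Z)\nabla^2Z\big]=-\E\big[\chi'(Z)|\nabla Z|^2\big].
\]
The integrand on the right vanishes on $\mathcal G'$ and wherever $Z\ge2C_0\mu$. By Lemma~\ref{lem:derivs}(c), the right side is $O(dq^2\mu/J)$. The integrand on the left is at least $c_0d\mu$ on $\mathcal G'$, and at least $-O(dq^2\mu)$ everywhere by Lemma~\ref{lem:derivs}(b). Therefore
\[
(1-3/J)\,c_0\,d\mu\le O(dq^2\mu/J)=O(d\mu/L).
\]
This is false for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:count} gives $m\gtrsim sL^{-15}/\beta$. Let $\Phi(x)=\frac d2\ln(1+2x/d)$, so that $\Phi(D)=\ln\Gamma$. Then
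\[
\ln(1/\beta)=\Phi(q-1)-\tfrac12\ln\big(1+2(q-1)/d\big)\ge\Phi(q-1)-\ln L.
\]
We have $q-1\ge D-3-4\sqrt{D\ln L}\ge D-5\sqrt{D\ln L}>0$. The function $\Phi$ is increasing and concave, with $\Phi(0)=0$ and $\Phi(D)\le D$. Hence
\[
\Phi(q-1)\ge\Big(1-5\sqrt{\frac{\ln L}D}\Big)\ln\Gamma\ge\ln\Gamma-5\sqrt{\ln\Gamma\,\ln L}.
\]
So $m\gtrsim L^{-16}s\,\Gamma\,e^{-5\sqrt{\ln\Gamma\ln L}}$, which proves the theorem.
\end{proof}

\end{document}
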